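# From Coverage to Covariance: Approximation Guarantees for View Planning with Unknown Scan Poses

Claude

*Autonomous unpublished manuscript*

Classical view planners choose scans that cover a surface. When the scan poses must be recovered by registration, a cover can still drift, and the quantity to minimize is the covariance of the reconstruction. We show that, in the linearized model of multi-scan registration, this problem reduces to covering. Suppose that $c$ views see every surface element within a constant factor of the best available quality, and that uncertainty is measured by a fixed weighted trace of the covariance. In polynomial time we find $O(c+m\log(1/\epsilon))$ views whose uncertainty is within $1+\epsilon$ of that of the best $m$ views. If views may be repeated and $m/c$ exceeds a constant, we find exactly $m$ scans within $1+O(\sqrt{c/m})$ of the convex relaxation, and this order is tight. For a sensor of bounded range, on scenes of bounded local complexity whose patches can be seen from many nearby views, we obtain a constant-factor approximation for uncertainty plus tour length. The constants do not depend on the number of surface elements, the number of candidates, or the condition number of the Hessian. Under the exponential time hypothesis, dropping the coverage requirement, the quality bound, or either scene condition rules out even polylogarithmic guarantees for the budgeted problems.

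Additional Key Words and Phrases: view planning, multi-scan registration, optimal design, approximation algorithms

## 1 INTRODUCTION

A scanning system must decide whether its scans suffice and where to take more. The usual answer is to solve a set cover problem [Scott 2009]. Coverage, however, does not measure how firmly the scans hold one another in place. Huang et al. [2020] therefore proposed to minimize a trace of the predicted registration covariance plus the length of the scanning tour. They reported much smaller errors than a set cover planner. They also found the relaxations of this problem loose and difficult to round, and used a greedy heuristic without a guarantee.

Two obstacles stand in the way of a guarantee. First, the trace does not have diminishing returns: two scans may close a loop although neither helps much alone. Second, the rounding theorems of optimal design need at least as many measurements as unknowns. A planner selects tens or hundreds of views for a surface with perhaps $10^5$ unknowns, and each view contributes a matrix of high rank.

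In this paper we show that the number of unknowns can be replaced by the size of a cover. If the poses of $c$ covering scans were known, these scans would carry as much information as any one other scan, in every direction and up to a constant. Their unknown poses spoil this in only $6c$ directions. We repair those directions with at most $24c$ further scans, by a local search that we call *bracing*. After bracing, no single view can reduce any variance by more than a constant factor, and a greedy rule becomes near-optimal. Both steps access the candidates only by maximizing linear rewards. They can therefore also choose among exponentially many pieces of trajectory.

All results concern the first-order covariance with fixed point-to-plane associations. The quantities whose uncertainty is scored are fixed before planning. The constants depend on the quality ratio $\beta$ in the definition of a cover. Our contributions are as follows.

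- **Views.** Given a cover of size $c$, we match the trace score of the best $m$ views within $1+\epsilon$ using $O(c+m\log(1/\epsilon))$ views (Theorem 1). Among covering plans, the loss in the number of views is thus of the same order as for set cover.
- **The relaxation.** With repeated views and $m/c$ above a constant, the worst-case integrality gap for trace scores is $1+\Theta(\sqrt{c/m})$, and our algorithm attains it (Theorems 2 and 4).
- **Tours.** Under the range and visibility assumptions of Section 6, we approximate a trace score plus tour length within a constant factor among covering plans (Theorem 3 and Corollary 2). The results for distinct views and for tours extend to the leading eigenvalue and the worst diagonal block, with a logarithmic loss.
- **Limits.** Greedy selection from an unbraced cover can lose a factor $\Omega(c)$. Under the exponential time hypothesis, neither coverage nor the bounds on our three visibility parameters can be dropped (Section 7).

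## 2 RELATED WORKS

### 2.1 Model-Based View Planning

Planners with guarantees have mostly optimized coverage or other submodular scores. Examples are submodular orienteering [Chekuri and Pál 2005] and the related formulation for aerial scanning [Roberts et al. 2017]. Peng and Isler [2017] bound triangulation error, and Jakkala et al. [2026] reduce a Gaussian process variance constraint to covering. Both treat the sensor poses as known. Skeletal sets [Snavely et al. 2008] account for unknown poses through a graph proxy for the covariance. We use the covariance model of Huang et al. [2020] directly. To our knowledge, no earlier guarantee for its trace is independent of both dimension and conditioning.

### 2.2 Optimal Design and Measurement Selection

For rank-one measurements in dimension $d$, a $(1+\epsilon)$-optimal design can be computed once the budget is of order $d/\epsilon^2$ [Allen-Zhu et al. 2021]. For the trace, the leading term improves to $d/\epsilon$ [Nikolov et al. 2019; Lau and Zhou 2022]. In SLAM, submodularity gives guarantees for determinant criteria [Khosoussi et al. 2019]. Guarantees for traces and extreme eigenvalues depend on spectral ratios of the instance [Chamon and Ribeiro 2017; Carlone and Karaman 2019].

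Our last step is a sequential design rule in the tradition of Wynn [1970]. Its analysis follows the pattern of seeding a greedy method [Boutsidis et al. 2015; Madan et al. 2019]; see also Mussmann [2026] on greedy selection for Bayesian regression. The new ingredient is a seed whose size does not depend on the dimension.

### 2.3 Spanners and Sparsifiers

A braced cover is a high-rank analogue of a spectral or volumetric spanner [Indyk et al. 2020; Bhaskara et al. 2023]. Such spanners can be found by determinant local search, and need at least $d$ vectors. We search instead on a ratio of determinants, the $D_s$ criterion of Kiefer [1961]. Kolla et al. [2010] repair a few small eigenvalues of a given matrix with rank-one terms. Basu et al. [2025] relate the sparsification of semidefinite sums to a domination parameter of the family. Here we derive domination from visibility alone.

## 3 OVERVIEW

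Section 4 defines the model and presents bracing and greedy completion for a general family of moves. Section 5 takes the moves to be single views, and Section 6 takes them to be short paths. Section 7 gives the lower bounds. All proofs are in the appendices.

## 4 PLANNING WITH UNKNOWN POSES

### 4.1 Formulation

We use simultaneous registration and reconstruction, as in Huang et al. [2020, Section 6]. There are $n$ candidate views and $K$ latent planes. Plane $k$ has normal $\boldsymbol n_k$ and tangents $\boldsymbol t_{k,1},\boldsymbol t_{k,2}$. Its perturbation $u_k\in\mathbb R^3$ consists of two normal changes and an offset.

Displace a scan by an infinitesimal rigid motion $\xi=(\boldsymbol\tau,\boldsymbol\omega)$. The linearized residual of a scan point $\boldsymbol x$ on plane $k$ is $\phi^T(u_k-\Gamma_k\xi)$, where

$$\phi=(\boldsymbol t_{k,1}^T\boldsymbol x,\ \boldsymbol t_{k,2}^T\boldsymbol x,\ -1),\qquad \Gamma_k\xi=\big(\boldsymbol t_{k,1}^T(\boldsymbol\omega\times\boldsymbol n_k),\ \boldsymbol t_{k,2}^T(\boldsymbol\omega\times\boldsymbol n_k),\ \boldsymbol n_k^T\boldsymbol\tau\big).$$

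For independent noise of variance $\sigma^2$, let $D_{ik}=\sigma^{-2}\sum\phi\phi^T$, summed over the points of view $i$ on plane $k$. We write $Q(u)$ for the quadratic form $u^TQu$. Eliminating the pose of view $i$ leaves the information

$$A_i(u)=\min_{\xi\in\mathbb R^q}\ \sum_{k}D_{ik}(u_k-\Gamma_k\xi),\tag{1}$$

with $q=6$. Our upper bounds hold for every $q$, all positive semidefinite $D_{ik}$, and all linear maps $\Gamma_k$.

A *plan* is a set $S$ of views, and $A(S)=\sum_{i\in S}A_i$. We work on the quotient $\mathcal U$ by the common kernel of the $A_i$, which contains the global rigid motions. The predicted covariance of the reconstruction is $A(S)^{-1}$.

**Definition 1.** Fix matrices $H_1,H_2,\dots$ acting on $\mathcal U$, not all zero, and an integer $p\ge1$. Put $\mathcal L(\Sigma)=\mathrm{diag}(H_1\Sigma H_1^T,H_2\Sigma H_2^T,\dots)$. The *score* of a plan is

$$f(S)=\|\mathcal L(A(S)^{-1})\|_p,\qquad \|M\|_p=(\operatorname{tr}M^p)^{1/p}.$$

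If $A(S)$ is singular, we replace it by $A(S)+\delta I$ and let $\delta\downarrow0$. The limit may be infinite. *Trace scores* are those with $p=1$.

**Remark 1.** Let $T_iu$ be the minimizer in (1). Suppose that it is unique and that the common kernel consists of the global rigid motions. Put $H_i=T_i-T_1$. Completing the square shows that, for views $1,i\in S$, the covariance of pose $i$ relative to pose 1 is $H_iA(S)^{-1}H_i^T$ plus a term independent of $S$. Thus Definition 1 can score pose drift as well as surface error. Huang et al. sum over the selected poses, so their list of scored quantities changes with the plan. Ours is fixed, and may for instance contain all candidate poses.

**Remark 2.** If $\mathcal L(\Sigma)$ has $d_H$ rows, its spectral norm and its $p$-norm differ by a factor of at most $d_H^{1/p}$. Taking $p\ge\epsilon^{-1}\ln d_H$ therefore treats the leading eigenvalue, or the worst diagonal block, up to a factor $e^\epsilon$.

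**Definition 2.** Fix nonzero matrices $R_k$ with $D_{ik}\preceq R_k$ for all $i$, and an integer $\beta\ge1$. View $i$ *sees* plane $k$ if $D_{ik}\ne0$, and *sees it well* if $\beta D_{ik}\succeq R_k$. A plan is a *cover* if every plane is seen well by one of its views.

One may think of $R_k$ as the information in an ideal scan of plane $k$. Running times below are polynomial in $p$ and in the length of the rational input.

### 4.2 Bracing

Partition the planes into $c$ nonempty *patches* $P_1,\dots,P_c$, and define

$$Y_0(u)=\sum_{a=1}^c\ \min_{\xi}\sum_{k\in P_a}R_k(u_k-\Gamma_k\xi).$$

**Proposition 1.** *Let $s>0$. Suppose that, for each patch, at least $s$ views of a plan $C$ see all of its planes well. Then:*

(a) *$sY_0\preceq\beta A(C)$. In particular, $Y_0$ is a form on $\mathcal U$.*

(b) *There is a subspace $V\subseteq\mathcal U$ of codimension at most $qc$ with the following property. If no plane is seen by more than $h$ views of a set $J$, then $A(J)\preceq hY_0$ on $V$.*

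*Proof.* See Appendix A.1. □

Bracing extends the inequality in (b) from $V$ to all of $\mathcal U$. Let $\mathcal J$ be a family of sets of views, called *moves*, that contains all singletons and is closed under taking subsets. An *$\alpha$-oracle* receives nonnegative rewards on the views and returns a move whose total reward is at least $1/\alpha$ of the maximum.

Let $V$ have codimension $r$ and basis matrix $U$. For $X\succ0$, put

$$g(X)=\frac{\det X}{\det(U^TXU)},\qquad Z(X)=X^{-1}-U(U^TXU)^{-1}U^T.\tag{2}$$

The matrix $Z$ is the gradient of $\log g$. Since $X^{1/2}ZX^{1/2}$ is an orthogonal projector of rank $r$, we have $Z\succeq0$ and $\operatorname{tr}(ZX)=r$. The quantities $\operatorname{tr}(ZA_i)$ thus behave like leverage scores, with $r$ in place of $\dim\mathcal U$.

> **ALGORITHM 1: Bracing.**
>
> **Input:** A form $Y\succeq0$, a subspace $V$, and an $\alpha$-oracle.
>
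> Maintain a collection $\mathcal B$ of disjoint moves, initially all singletons. Let $B$ be their union, $X=Y+A(B)$, and $Z=Z(X)$.
>
> **Step 1:** If some $J\in\mathcal B$ has $\operatorname{tr}(ZA(J))<1/4$, delete it and repeat Step 1.
>
> **Step 2:** Give reward $\operatorname{tr}(ZA_i)$ to each $i\notin B$, and zero to the other views. Call the oracle, and remove the views of $B$ from its answer $J$.
>
> **Step 3:** If $\operatorname{tr}(ZA(J))>4$, insert $J$ and go to Step 1. Otherwise stop.

**Proposition 2.** *Suppose that $A(J)\preceq Y$ on $V$ for every move $J$. Then Algorithm 1 stops after fewer than $6n$ insertions and deletions. At termination, $|\mathcal B|\le4r$, the matrix $Y+A(B)$ is positive definite, and*

$$A(J)\preceq(2+4\alpha)\,\big(Y+A(B)\big)\quad\text{on }\mathcal U,\ \text{for every }J\in\mathcal J.$$

*Proof.* See Appendix A.2. □

### 4.3 Greedy Completion

> **ALGORITHM 2: Greedy completion.**
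>
> **Input:** A plan $S_0$ with $A(S_0)\succ0$, and an $\alpha$-oracle. For $N=0,1,\dots$:
>
> **Step 1:** Compute $\Sigma=A(S_N)^{-1}$, $M=\mathcal L(\Sigma)$ and $W=\mathcal L^*\big((M/\|M\|_p)^{p-1}\big)$, where $\mathcal L^*$ is the adjoint map.
>
> **Step 2:** Give reward $\operatorname{tr}(\Sigma W\Sigma A_i)$ to each $i\notin S_N$, and zero to the other views.
>
> **Step 3:** Add the oracle's move to $S_N$ to obtain $S_{N+1}$.

The normalization of $W$ only rescales the rewards and need not be computed. If all rewards vanish, we keep the plan fixed from then on. Hence the sequence has at most $n+1$ distinct plans.

**Proposition 3.** *Suppose that $A(J)\preceq\kappa A(S_0)$ for every move $J$. If $S^\star$ is a union of at most $m$ moves, then for all $N\ge1$,*

$$f(S_N)\le\frac{f(S^\star)}{1-\exp\!\big(-N/(2p\alpha(1+\kappa)m)\big)}.$$

*Proof.* See Appendix A.3. □

## 5 PLANNING UNDER A VIEW BUDGET

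### 5.1 Distinct Views

**Theorem 1.** *Given a cover of size $c$, a deterministic polynomial-time algorithm computes covers $S_0\subseteq S_1\subseteq\cdots$ such that $|S_N|\le(1+4q)c+N$ and*

$$f(S_N)\le\frac{\min_{|S|\le m}f(S)}{1-\exp\!\big(-N/(26p\beta m)\big)}\qquad\text{for all }m,N\ge1.$$

*Moreover, $A(S_0)+A_i\preceq13\beta A(S_0)$ for every view $i$.*

*Proof.* See Appendix B.1. □

The minimum ranges over all plans, whether or not they cover. A single run serves every budget.

**Corollary 1.** *Suppose that a cover of size at most $m$ exists, and that the set cover instance of Definition 2 can be approximated within a factor $\gamma$ in polynomial time. For $0<\epsilon\le1/2$, one can compute in polynomial time a cover with*

$$O\big(q\gamma+p\beta\log(1/\epsilon)\big)\,m$$

*views whose score is at most $(1+\epsilon)\min_{|S|\le m}f(S)$.*

*Proof.* Use $c\le\gamma m$ and $N=\lceil26p\beta m\ln(1+1/\epsilon)\rceil$. □

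One can always take $\gamma=1+\ln K$ [Chvátal 1979]. When the well-seen regions are disks in the plane, one can take $\gamma=O(1)$ [Clarkson and Varadarajan 2007].

### 5.2 Repeated Views and the Convex Relaxation

Now allow a view to be scanned several times with independent noise, so that plans are multisets. The convex relaxation allows real multiplicities $x_i\ge0$ with $\sum_ix_i=m$, and uses the information $A(x)=\sum_ix_iA_i$. Let $f_m^{\rm rel}$ be its optimal score.

**Theorem 2.** *Let $p=1$, let a cover of size $c$ be given, and put $b=6(\beta+4q)c$. For every $m\ge16b$, a deterministic algorithm, polynomial in the input length and $m$, finds a covering multiset $S$ of exactly $m$ views with*

$$f(S)\le\big(1+4\sqrt{b/m}\,\big)\,f_m^{\rm rel}.$$

*Proof.* See Appendix B.2. □

**Remark 3.** The bounds in Theorems 1 and 2 also hold if the initial set $C$ only satisfies $\beta\sum_{i\in C}D_{ik}\succeq R_k$ for all $k$ (Appendix B.1). This allows partly visible planes. It also allows calibrated bundle adjustment, where each $D_{ik}$ has rank at most two.

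## 6 PLANNING UNDER A TRAVEL BUDGET

### 6.1 Formulation

Views are again distinct. They lie in a metric space, in which we permit zero distances. Let $\operatorname{len}(S)$ be the length of a shortest closed tour through $S$. Fix $\rho>0$, and call a set of views a *leg* if a path of length at most $\rho$ visits it. We assume the following.

- **(A1) Range.** Every view sees some plane. Two views that see a common plane are at distance at most $\rho$, and the graph of such pairs is connected.
- **(A2) Density.** No plane is seen by more than $h$ views of one leg.
- **(A3) Stable visibility.** The input includes a partition into $c$ patches and, for each patch, a leg of at least $\theta h$ views that each see all of its planes well. Here $0<\theta\le1$.
- **(A4) Local complexity.** The planes seen from one leg belong to at most $\nu$ patches.

Assumption (A2) only defines $h$, which does not enter the bounds.

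For an example, put the candidates on a grid of spacing $\delta$ in $\mathbb R^3$, with a bounded number of orientations per point and a sensor of range $\rho/2$. Then $h=O(\rho/\delta)$. Suppose that each patch is seen well from all grid points of some ball of radius $\theta_0\rho$, where $\delta\le\theta_0\rho\le\rho/2$. A row of grid points in that ball gives $\theta=\Omega(\theta_0)$, however fine the grid is. Assumption (A4) holds if every ball of radius $2\rho$ meets at most $\nu$ patches.

Nothing is assumed about how well overlapping scans constrain one another. In particular, the scene may contain flat or slippable regions.

### 6.2 An Uncertainty-Driven Tour Planner

We run Algorithms 1 and 2 with legs as moves, using an orienteering algorithm as the oracle.

**Theorem 3.** *Under (A1)–(A3), a polynomial-time algorithm computes covers $S_0\subseteq S_1\subseteq\cdots$, and for each $S_N$ a tour of length at most $\rho\big((6+16q)c+4N\big)$, such that*

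$$f(S_N)\le\frac{\min_{\operatorname{len}(S)\le L}f(S)}{1-\exp\!\big(-\theta\rho N/(350p\beta L)\big)}\qquad\text{for all }L\ge\rho,\ N\ge1.$$

**Corollary 2.** *Assume (A1)–(A4).*

(a) *Let $L\ge\rho$ and $0<\epsilon\le1/2$, and suppose that some cover has length at most $L$. In polynomial time one can find a covering tour of length*

$$O\big(q\nu+(p\beta/\theta)\log(1/\epsilon)\big)\,L$$

*whose score is at most $(1+\epsilon)\min_{\operatorname{len}(S)\le L}f(S)$.*

(b) *Suppose that every cover has length at least $\rho$. Then, for every $\lambda\ge0$, the problem*

$$\min_{S\text{ a cover}}\ f(S)+\lambda\operatorname{len}(S)$$

*has a polynomial-time $O(q\nu+p\beta/\theta)$-approximation.*

*Proofs.* See Appendix C. □

## 7 LOWER BOUNDS

The instances in this section use trace scores and the *scalar model*, in which $u_k$ and $\xi$ are real numbers and $\Gamma_k=1$. Appendix D.1 embeds this model in the point-to-plane model. Visibility is prescribed as part of the input; we do not claim that it arises from occlusion in a physical scene.

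We first show that bracing cannot simply be skipped.

**Proposition 4.** *For arbitrarily large $c$, there is an instance with $\beta=1$ and a cover $C$ of size $c$, with $A(C)\succ0$, that has the following property. Start from $C$ and repeatedly add the scan that reduces $f$ most, allowing repetitions. At every size $m\ge2c+2$, the resulting score is at least $c/24$ times that of the best covering multiset of size $m$.*

Next, the order of the gap in Theorem 2 is exact for fixed $\beta$ and $q$.

**Theorem 4.** *For all integers $m\ge c\ge2$, there is an instance with $\beta=1$ and a cover of size $c$ in which $f_m^{\rm rel}$ is finite and every multiset of $m$ views has score at least $(1+\sqrt{c/m})f_m^{\rm rel}$.*

Finally, call a polynomial-time algorithm a *$\Lambda$-planner* if, for every budget that admits a feasible plan, it returns a feasible plan with two properties. Its cost is at most $\Lambda$ times the budget, and its score is at most $\Lambda$ times the best feasible score within the budget.

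**Theorem 5.** (a) *For every fixed $\delta>0$, it is NP-hard to approximate the fewest views with finite score within $(1-\delta)\ln K$, even for $\beta=1$.*

(b) *Under the exponential time hypothesis, there is no $\Lambda$-planner with $\Lambda$ polylogarithmic in the input length in any of these settings:*

1. *a view budget, $\beta=1$, and plans that need not cover;*
2. *a view budget, covering plans, and unrestricted $\beta$;*
3. *a travel budget, covering plans, and (A1)–(A4) with $\beta=1$, $\theta=1/3$ and unrestricted $\nu$;*
4. *a travel budget, covering plans, and (A1)–(A4) with $\beta=1$, $\nu=3$ and unrestricted $\theta$.*

*Proofs.* See Appendix D. □

## 8 CONCLUSIONS AND FUTURE WORK

Unknown poses damage the information in a cover only along a few directions. Repairing these directions makes the covariance approximable, with the size of the cover in the role usually played by the dimension. Under our visibility assumptions, the same holds when the cost is the length of a tour.

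We have not optimized the constants or evaluated the planner experimentally. Three questions remain open: the best polynomial dependence on $\beta$, $\nu$ and $\theta$; scores whose list of quantities depends on the plan; and planning when the model is revealed only during scanning.

## A PROOFS OF PROPOSITIONS IN SECTION 4

### A.1 Proof of Proposition 1

(a) Allowing a separate pose for each patch can only decrease the minimum in (1). Hence $\beta A_i(u)$ is at least the sum of those terms of $Y_0(u)$ whose patches view $i$ sees entirely and well. Summing over $i\in C$ counts each term at least $s$ times.

(b) Impose the $qc$ linear conditions

$$\sum_{k\in P_a}\Gamma_k^TR_ku_k=0,\qquad 1\le a\le c.$$

They say that $\xi=0$ is a minimizer in every term of $Y_0$. For such $u$ we have $Y_0(u)=\sum_kR_k(u_k)$. Choosing $\xi=0$ in (1) gives

$$A(J)(u)\le\sum_k\sum_{i\in J}D_{ik}(u_k)\le h\sum_kR_k(u_k)=hY_0(u).$$

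Let $V$ be the image of this subspace in $\mathcal U$. Passing to the quotient does not increase the codimension. □

### A.2 Proof of Proposition 2

Let $X\succ0$ and $A\succeq0$. Let $a_1\ge a_2\ge\cdots$ be the eigenvalues of $X^{-1}A$. Let $a_1'\ge a_2'\ge\cdots$ be those of $(U^TXU)^{-1}U^TAU$, followed by $r$ zeros. The Courant–Fischer theorem gives $a_l\ge a_l'$ for every $l$. By (2),

$$\operatorname{tr}(ZA)=\sum_l(a_l-a_l'),\qquad \frac{g(X\pm A)}{g(X)}=\prod_l\Big(1\pm\frac{a_l-a_l'}{1\pm a_l'}\Big),\tag{3}$$

where the second formula holds whenever $X\pm A\succ0$. We apply this to the current $X$ and to $A=A(J)$. Initially $X\succ0$, by the definition of $\mathcal U$.

*Deletions.* If $J\in\mathcal B$, then $X\succeq Y+A\succeq2A$ on $V$, so every $a_l'\le1/2$. If also $\operatorname{tr}(ZA)<1/4$, then every $a_l<3/4$. Hence $X-A\succ0$, and (3) gives

$$g(X-A)/g(X)\ge1-2\operatorname{tr}(ZA)>1/2.$$

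*Insertions.* Every move satisfies $A\preceq Y\preceq X$ on $V$, so every $a_l'\le1$. If $\operatorname{tr}(ZA)>4$, then (3) gives

$$g(X+A)/g(X)\ge1+\tfrac12\operatorname{tr}(ZA)>3.$$

*Termination.* Each insertion or deletion thus multiplies the potential $g(X)(2/5)^{|\mathcal B|}$ by more than $6/5$. Let $X_{\rm all}$ be the initial matrix. The potential starts at $g(X_{\rm all})(2/5)^n$. It never exceeds $g(X_{\rm all})$, because $X\preceq X_{\rm all}$ and $g$ is monotone by (3). The number of operations is therefore at most $n\ln(5/2)/\ln(6/5)<6n$.

*Size.* At termination no deletion applies, so

$$|\mathcal B|/4\le\operatorname{tr}(ZA(B))\le\operatorname{tr}(ZX)=r.$$

*Domination.* At termination the oracle's reward is at most 4. So for any move $J$, the matrix $A=A(J\setminus B)$ has $\operatorname{tr}(ZA)\le4\alpha$. By (3), $a_1\le a_1'+4\alpha\le1+4\alpha$. That is, $A(J\setminus B)\preceq(1+4\alpha)X$. Adding $A(J\cap B)\preceq X$ finishes the proof. □

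### A.3 Proof of Proposition 3

We may assume that $f^\star=f(S^\star)$ is finite. Fix a step, and write $S=S_N$, $X=A(S)$, $f=f(S)$ and $G=\Sigma W\Sigma$. Then $\operatorname{tr}(GX)=\operatorname{tr}(W\Sigma)=f$.

*Some move has a large reward.* The matrix $(M/f)^{p-1}$ has norm one in the norm dual to $\|\cdot\|_p$. For every $X'\succ0$, the Cauchy–Schwarz and Hölder inequalities therefore give

$$f^2=\big\langle X'^{1/2}\Sigma W^{1/2},\,X'^{-1/2}W^{1/2}\big\rangle^2\le\operatorname{tr}(GX')\operatorname{tr}(WX'^{-1})\le\operatorname{tr}(GX')\,\|\mathcal L(X'^{-1})\|_p.\tag{4}$$

Take $X'=A(S\cup S^\star)$. The last factor is at most $f^\star$, so $\operatorname{tr}(GA(S^\star\setminus S))\ge f^2/f^\star-f$. Since $S^\star$ is a union of at most $m$ moves, the matrix $A=A(S_{N+1}\setminus S)$ satisfies

$$\operatorname{tr}(GA)\ge\frac{f^2/f^\star-f}{\alpha m}.\tag{5}$$

*A fixed fraction of the reward is realized.* We have $A\preceq\kappa X$. The inequality $(1+a)^{-1}\le1-a/(1+\kappa)$ on $[0,\kappa]$ yields

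$$(X+A)^{-1}\preceq\Sigma-\frac{\Sigma A\Sigma}{1+\kappa}.\tag{6}$$

Put $E=\mathcal L(\Sigma A\Sigma)/(1+\kappa)$. Then $0\preceq E\preceq M$, so $E=M^{1/2}FM^{1/2}$ for some $0\preceq F\preceq I$. By (6),

$$\mathcal L((X+A)^{-1})\preceq M-E\preceq M^{1/2}(I-F/p)M^{1/2}.$$

The inequality of Lieb and Thirring [1976] states that $\operatorname{tr}[(M^{1/2}QM^{1/2})^p]\le\operatorname{tr}(M^pQ^p)$ for $M,Q\succeq0$ and $p\ge1$. Also, $(1-x/p)^p\le e^{-x}\le1-x/2$ on $[0,1]$. Hence the new score $f_+$ satisfies

$$f_+^p\le\operatorname{tr}\big(M^p(I-F/2)\big)=f^p-\frac{f^{p-1}\operatorname{tr}(GA)}{2(1+\kappa)}.$$

Using $(1-x)^{1/p}\le1-x/p$, we obtain

$$f-f_+\ge\frac{\operatorname{tr}(GA)}{2p(1+\kappa)}.\tag{7}$$

*Iteration.* Let $y_N=f^\star/f(S_N)$, which is nonnegative and nondecreasing. By (5) and (7),

$$y_{N+1}-y_N\ge\frac{f^\star(f-f_+)}{f^2}\ge\frac{1-y_N}{2p\alpha(1+\kappa)m}.$$

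Therefore $1-y_N\le\exp(-N/(2p\alpha(1+\kappa)m))$. □

## B PROOFS OF THEOREMS IN SECTION 5

### B.1 Proof of Theorem 1

Let $C$ be the cover. Assign each plane to one view of $C$ that sees it well. This defines at most $c$ patches. Apply Proposition 1 with $s=h=1$. Take the moves to be the sets of at most one view, for which $\alpha=1$. Proposition 2 with $Y=Y_0$ gives a set $B$ of at most $4qc$ views such that

$$A_i\preceq6\big(\beta A(C)+A(B)\big)\quad\text{for every }i.\tag{8}$$

The right side is positive definite. Put $S_0=C\cup B$. Then $A_i\preceq\kappa A(S_0)$ with $\kappa=6(\beta+1)$, and $1+\kappa\le13\beta$. Proposition 3 gives the bound.

For Remark 3, take instead $Y=\beta A(C)$, and define $V$ by the conditions $\sum_k\Gamma_k^TD_{ik}u_k=0$ for $i\in C$. Under these conditions,

$$Y(u)=\beta\sum_{i\in C}\sum_kD_{ik}(u_k)\ge\sum_kR_k(u_k)\ge A_j(u)$$

for every view $j$. Proposition 2 again gives (8). □

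### B.2 Proof of Theorem 2

Put $\eta=\sqrt{b/m}\le1/4$ and $t=\lceil1/\eta\rceil\le5/(4\eta)$. Start with $6\beta t$ copies of $C$ and $6t$ copies of $B$. This uses at most $tb\le5\eta m/4$ scans. By (8), the information matrix $X$ satisfies $A_i\preceq X/t$ for all $i$, now and after any additions.

For $p=1$, the matrix $W=\mathcal L^*(I)$ is fixed. Until there are $m$ scans, add a view that maximizes $\operatorname{tr}(GA_i)$, where $G=X^{-1}WX^{-1}$.

Let $x$ be feasible for the relaxation, with finite score $f(x)$. Apply (4) to $X'=A(x)+\delta I$ and let $\delta\downarrow0$. This gives $\operatorname{tr}(GA(x))\ge f^2/f(x)$, so the selected view has reward at least $f^2/(mf(x))$. By (6) with $\kappa=1/t$, the score decreases by at least this amount divided by $1+1/t$. Consequently

$$\frac1{f_+}-\frac1f\ge\frac{f-f_+}{f^2}\ge\frac1{(1+\eta)\,m\,f(x)}.$$

There are at least $(1-5\eta/4)m$ steps. Hence

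$$f(S)\le\frac{1+\eta}{1-5\eta/4}\,f(x)\le(1+4\eta)f(x).$$

Taking the infimum over $x$ finishes the proof. □

## C PROOFS OF RESULTS IN SECTION 6

### C.1 Proof of Theorem 3

*The oracle.* Subsets of legs are legs, by the triangle inequality. Chekuri et al. [2012] give, for each fixed $\delta>0$, a polynomial-time $(2+\delta)$-approximation for undirected orienteering. This is the problem of visiting the most nodes by a walk with given endpoints and bounded length.

Round the rewards down to multiples of $\delta/n$ times the largest reward. The loss is at most a $\delta$ fraction of the optimum, since every single view is a leg. Replace each view by the corresponding number of coincident nodes, and try all pairs of endpoints. For small $\delta$, this is a 3-oracle.

*The score.* Let $C$ be the union of the legs in (A3). Proposition 1 gives $hY_0\preceq(\beta/\theta)A(C)$. By (A2), it also gives $A(J)\preceq hY_0$ on $V$ for every leg $J$. Apply Proposition 2 with $Y=hY_0$ and $\alpha=3$. It returns a union $B$ of at most $4qc$ legs. The plan $S_0=C\cup B$ has $A(S_0)\succ0$, and every leg satisfies

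$$A(J)\preceq\kappa A(S_0),\qquad \kappa=14(\beta/\theta+1),\qquad 1+\kappa\le29\beta/\theta.$$

Cutting a tour of length at most $L$ by arc length divides its views into at most $\lceil L/\rho\rceil\le2L/\rho$ legs. Proposition 3 gives the claimed score, because $2\cdot3\cdot29\cdot2\le350$.

*The length.* Choose one representative from each leg in (A3). A view that sees a plane of a patch is within $\rho$ of that patch's representative, by (A1). Hence two patches seen by a common view have representatives within $2\rho$ of each other. The connectivity in (A1) now gives a tree of length at most $2\rho(c-1)$ on the representatives.

Adding the legs of (A3) costs at most $\rho c$. Every other nonempty leg costs at most $\rho$ for its path and $\rho$ for a link to a representative. Thus a minimum spanning tree of $S_N$ has length at most $3\rho c+2\rho(4qc+N)$. Doubling this tree and shortcutting gives the tour. □

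### C.2 Proof of Corollary 2

A cover of length at most $L$, where $L\ge\rho$, consists of at most $2L/\rho$ legs and sees every patch. By (A4), $\rho c\le2\nu L$. For (a), take

$$N=\Big\lceil\frac{350p\beta L}{\theta\rho}\ln(1+1/\epsilon)\Big\rceil$$

in Theorem 3. For (b), return the computed plan and tour with the smallest objective value. Applying (a) with $\epsilon=1/2$, and with $L$ the length of an optimal cover, bounds this value. □

## D PROOFS OF RESULTS IN SECTION 7

### D.1 The Scalar Model

In the scalar model we call the planes *landmarks* and the numbers $D_{ik}$ *weights*. We take $R_k=\max_iD_{ik}$. A plan defines an electrical network with one node per landmark and per scan, with conductance $D_{ik}$ between scan $i$ and landmark $k$. The variance of $u_k-u_{k'}$ is the effective resistance between $k$ and $k'$. More generally, the variance of a linear functional $\psi$ is $\sup_u\psi(u)^2/A(S)(u)$.

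All weights below are integers. To embed an instance in the point-to-plane model, replace each landmark by its own copy of the three coordinate planes. Fix three noncollinear points on each plane, and let view $i$ measure each of these nine points $D_{ik}$ times.

The nine points define a positive definite form on the nine plane parameters. Rigid motions act through an injective map $\mathbb R^6\to\mathbb R^9$, which is the same for every landmark. Choose an orthonormal basis for the form whose first six vectors span the image of this map. Then (1) splits into six copies of the scalar model and three components that do not involve the pose. We apply the score to the first copy. Visibility and the parameters $\beta,h,\theta,\nu$ are preserved.

### D.2 Proof of Proposition 4

Take a path of $\ell\ge2$ edges from $s$ to $s'$, and an otherwise disjoint path of $2\ell^2$ edges from $s$ to $z$. Each edge is a view that sees its two endpoints with weight 2, and so acts as a unit resistor. These $c=\ell+2\ell^2$ views form $C$. Add two more such candidates, $\{s,z\}$ and $\{z,s'\}$. The score is the resistance between $s$ and $s'$.

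Suppose that only edges of the short path have been added so far, and let $a$ be their least multiplicity. Then $f\le\ell/a$. Repeating a least used edge decreases $f$ by $1/(a(a+1))$, and so increases $1/f$ by at least $1/(2\ell^2)$. Adding $\{z,s'\}$ increases $1/f$ by only $1/(2\ell^2+1)$. Adding $\{s,z\}$ or an edge of the long path has no effect.

The greedy rule therefore stays on the short path forever. By the Cauchy–Schwarz inequality, its score at size $m$ is at least $\ell^2/m$. On the other hand, adding $\lfloor(m-c)/2\rfloor\ge m/4$ copies of each of the two extra views to $C$ gives a score of at most $8/m$. The ratio is at least $\ell^2/8\ge c/24$. □

### D.3 Proof of Theorem 4

Put $c'=c-1$. Take a landmark $0$ and $c'$ groups of $Q>m$ landmarks each. For each group there is a *group view*, which sees that group with weight 1. For each landmark $z\neq0$ there is a *link view*, which sees $z$ with weight 1 and landmark $0$ with weight $w$. The group views and any one link view form a cover with $\beta=1$.

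Let $\psi_a(u)$ be the mean of $u$ over group $a$, minus $u_0$. The score is the sum of the variances of the $\psi_a$. Spreading the budget equally over all link views gives

$$f_m^{\rm rel}\le(1+1/w)\,c'^2/m.$$

Now take an integral plan. Suppose that it uses $t$ copies of group view $a$ and $y$ link scans into that group, and put $s_a=t+y$. Let $u=t/(t+1)$ on the linked landmarks of the group, $u=1$ on the rest of the group, and $u=0$ elsewhere. Then $\psi_a(u)\ge1-m/Q$. Give pose 1 to the copies of group view $a$, and pose 0 to all other scans. This shows that

$$A(S)(u)\le\frac{yt^2+yt}{(t+1)^2}=s_a+2-(t+1)-\frac{s_a+1}{t+1}\le\big(\sqrt{s_a+1}-1\big)^2.$$

The variance of $\psi_a$ is therefore infinite if $s_a=0$, and otherwise at least

$$(1-m/Q)^2\,\frac{(\sqrt{s_a+1}+1)^2}{s_a^2}\ge(1-m/Q)^2\big(s_a^{-1}+2s_a^{-3/2}\big).$$

Since $\sum_as_a=m$, convexity gives

$$f(S)\ge(1-m/Q)^2\,\frac{c'^2}{m}\Big(1+2\sqrt{c'/m}\Big).$$

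As $2\sqrt{c-1}>\sqrt c$, it suffices to take $Q$ and $w$ large. □

### D.4 Proof of Theorem 5

(a) Given a set cover instance, make each element a landmark and each set a view. Add a landmark $0$ seen by all views, and use unit weights. The sum of the variances of $u_k-u_0$ is finite exactly when the plan covers all elements. Set cover on $K$ elements is NP-hard to approximate within $(1-\delta)\ln K$ for every $\delta>0$ [Dinur and Steurer 2014], and the claim follows.

(b) Manurangsi [2017] proves the following under the exponential time hypothesis, for some constant $c_0>0$. Given a graph on $n_0$ vertices and an integer $w$, no polynomial-time algorithm distinguishes these cases:

- **Yes:** the graph has a $w$-clique.
- **No:** every $w$-vertex subgraph has edge density at most $\eta=n_0^{-1/(\log\log n_0)^{c_0}}$.

We may assume that $w\ge2$ and that the graph has an edge. In the No case this implies $\eta w^2\ge1$.

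*The gadget.* Take landmarks $s$, $s'$, and one landmark for each ordered pair of adjacent vertices. Each vertex $v$ gives two *graph views*. Its left view sees $s$ with weight $n_0^2$ and the pairs $(v,\cdot)$ with weight 1. Its right view sees $s'$ with weight $n_0^2$ and the pairs $(\cdot,v)$ with weight 1. The score is the resistance between $s$ and $s'$.

For a plan, let $e$ count the pairs seen from both sides. Shorting the left views to $s$ and the right views to $s'$ shows that $f\ge2/e$. Splitting a unit flow equally among the $e$ pairs shows that $f\le2/e+2/n_0^2\le4/e$.

In the Yes case, the $2w$ views of a clique have $e\ge w^2/2$, and hence $f\le8/w^2$.

In the No case, consider any plan with at most $4\Lambda w$ graph views. Enlarge its vertex set to size $w$ if necessary, and average over the $w$-element subsets. This gives $e\le16\eta\Lambda^2w^2$, and hence $e+1\le17\eta\Lambda^2w^2$. For polylogarithmic $\Lambda$ and large $n_0$,

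$$\frac2{e+1}>\frac{8\Lambda}{w^2}.\tag{9}$$

*Setting 1.* Run a $\Lambda$-planner with budget $2w$, and check the cost and score of its output. By (9), this distinguishes the two cases.

*Setting 3.* Put the graph views at distinct leaves of a star with unit edges. At its center put, for each landmark $k$, a view that sees only $k$, with weight $R_k$. These views form a cover and have $A_i=0$. With single landmarks as patches, (A1)–(A4) hold for $\rho=2$, $h=3$, $\theta=1/3$ and $\nu=K$. The clique and the center can be visited within the budget $4w$. A tour of length at most $4\Lambda w$ visits at most $2\Lambda w$ leaves, so (9) applies.

*Setting 4.* Use the same star, with $T=n_0^2$ copies of each graph view at its leaf. At the center put just three views. They see $s$, $s'$, and all pair landmarks, respectively, with weights $R_k$. These three sets are the patches, so the assumptions hold with $\beta=1$, $\nu=3$, $h=2T+1$ and $\theta=1/h$.

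In the Yes case, the budget $4w$ allows a cover with $f\le8/(Tw^2)$. For an arbitrary plan, assign potentials as follows.

- Give potential 1 to $s$, to the views that see it, and to the pairs seen from the left but not the right.
- Give potential $1/2$ to the pairs seen from both sides, and to the central view of the pairs.
- Give potential 0 to everything else.

The energy is at most $Te/2+n_0^2/4\le T(e+1)/2$. Hence $f\ge2/(T(e+1))$, and (9), divided by $T$, again separates the cases.

*Setting 2.* In the previous instance, merge the $T$ copies at each leaf into one view with $T$ times the weights. The three central views form a cover for $\beta=T$. With the view budget $2w+3\le4w$, the same two estimates apply. □
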